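\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\g}{\mathbf g}
\newcommand{\q}{\mathbf q}
\newcommand{\vv}{\mathbf v}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Rates for Non-Convex Edge Learning under Pure Differential Privacy and Every Small $\delta$:\\ A Sparse Dyadic Laplace-Masking Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devices that train a model together expose their data through the messages they exchange. Existing accuracy bounds for $(\epsilon,\delta)$-private decentralized non-convex learning grow with $\ln(1/\delta)$ and say nothing about pure privacy, $\delta=0$. We determine the training-privacy trade-off for every small $\delta$, including zero, for $n\ge2$ nodes that hold $m$ records each and learn $d$ parameters. There are three contributions:
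i) we give a sparse dyadic Laplace-masking method (SDL-DGD) for any connected network, which under pure privacy and for $m\epsilon\ge1$ reaches squared gradient norm
\[
\tilde O\Big(\min\Big\{\frac{d}{\sqrt n\,m\epsilon},\ \Big(\frac{d}{nm\epsilon}\Big)^{2/3}\Big\}\Big)
\]
while each node releases only $\tilde O(m\epsilon)$ masked coordinates in the whole run;
ii) we prove a matching lower bound for all interactive protocols, from two nodes and logarithmic dimension on;
and iii) we extend both bounds to all $\delta\le(nm)^{-20}$, with hidden logarithms that do not involve $\delta$. In particular, removing $\delta$ changes the optimal dependence on $m$ from $m^{-4/3}$ to $m^{-1}$.
\end{abstract}

\section{Introduction}

In edge learning, the training data stay on the devices, and the devices exchange messages over links that others can overhear. A training algorithm should therefore make its whole transcript differentially private (DP), and it should transmit little. Zhang, Fang, Liu and Zhu~\cite{zflz} studied the two goals together for smooth non-convex losses. Their method, SDM-DSGD, applies a Gaussian mask and a random sparsifier to each update. Their main theorem~\cite[Theorem~4]{zflz} is a training-privacy trade-off, in which the squared gradient norm is proportional to $\sqrt{\ln(1/\delta)}/(\sqrt n\,m^2\epsilon)$. The power of $m$ there needs correction (Remark~\ref{rem:source}). The best valid bound we know is of order $(d\ln(1/\delta)/(nm^2\epsilon^2))^{2/3}$, obtained with an untrusted server~\cite{lgr}.

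Both bounds diverge as $\delta\to0$, and two obstacles stand in the way of removing $\delta$:
i) under pure privacy the costs of successive releases add linearly, which is expensive for a method that takes many steps;
ii) to show that this cost is unavoidable, one must handle protocols in which a node inspects its entire loss function and spreads its privacy budget adaptively.

We overcome both. Throughout, $n\ge2$, $0<\epsilon\le d$ and $0\le\delta\le1/e$. Put
\[
\mu=m\epsilon,\qquad \ell=\epsilon+\ln(1/\delta),\qquad \lambda=\max\{1,\min\{\ell,\mu\}\},\qquad \Lambda=1+\ln(nmd),
\]
where $\ell=\infty$ if $\delta=0$, and define
\begin{equation}\label{eq:phi}
\Phi=\min\Big\{1,\ \frac{d}{\sqrt n\,\mu},\ \Big(\frac{d\lambda}{n\mu^2}\Big)^{2/3}\Big\}.
\end{equation}
The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\Lambda$ only. Our main results are as follows.

\begin{itemize}
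\item SDL-DGD is $(\epsilon,\delta)$-DP and reaches squared gradient norm $\tilde O(\Phi)$ on every connected network. For polynomially small $\delta$ this is the rate of~\cite{lgr}. The second term of~\eqref{eq:phi} and the cap $\lambda\le\max\{1,\mu\}$ are new. They improve on~\cite{lgr} by an unbounded factor as $\delta$ decreases, and they hold at $\delta=0$.

\item Every private protocol has squared gradient norm $\tilde\Omega(\Phi)$ on some input, under the mild conditions of Theorem~\ref{thm:lower}. No restriction is placed on computation, on the length of the messages, or on how privacy is accounted for.

\item Under pure privacy the optimal rate has two regimes, which meet at $m\epsilon=d\sqrt n$. Below this point our method gains accuracy by sparsifying. Above it, two nodes are polynomially worse than a single node that holds all the data.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:primer} gives the background. Section~\ref{sec:main} presents the algorithm and the theorems, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

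\section{Related Work}\label{sec:related}

After~\cite{zflz}, private learning with compressed messages was studied with a server in~\cite{soteria} and over graphs in~\cite{porter,csgp}. These works bound the squared gradient norm by at best $\sqrt{d\ln(1/\delta)}/(\sqrt n\,m\epsilon)$. Privatizing gradient differences, as in SPIDER~\cite{spider}, gives a better exponent with a trusted curator~\cite{arora,tran,diff2}, and gradient differences have recently been used on graphs as well~\cite{prdo}. The closest work is by Lowy, Ghafelebashi and Razaviyayn~\cite{lgr}, who obtain this better exponent without a trusted server. Their lower bound comes from convex losses and decays as $m^{-2}$, and they leave tight bounds open. All of these results need $\delta>0$.

Pure privacy in distributed optimization has been obtained with decaying Laplace noise~\cite{hmv,xie}, for adjacency relations on cost functions rather than on records. Lin et al.~\cite{purify} turn approximate into pure privacy by post-processing an output, which does not protect messages already sent. We know of no earlier optimal rate for non-convex distributed learning under pure record-level privacy.

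Several ingredients of our proofs are borrowed. The algorithm combines tree-structured gradient estimates~\cite{arora,tran}, which descend from the binary mechanism~\cite{dnpr}, with subsampled Kashin coefficients~\cite{cko}. The lower bound uses hidden paths and the comparison of two paths with a common prefix, both from local search~\cite{aldous,aaronson,bm}. It splits a function between two parties as in~\cite{bdn}. It also uses Hellinger inequalities for protocols~\cite{bjks,jayram}, Fisher information bounds for private channels~\cite{bco,ccv}, and the record replication of Steinke and Ullman~\cite{su}. Gaps between two-party and centralized privacy go back to~\cite{mmprtv}.

\section{Private Protocols and Sparsification: A Primer}\label{sec:primer}

\textbf{1) Differential Privacy:}
A \emph{protocol} runs for a fixed finite number of steps. In each step a scheduled node sends a possibly empty message, computed from its data, its own coins and earlier messages. The coins of different nodes are independent, so secret shared keys are excluded. The \emph{transcript} $\Pi$ consists of all messages and any public coins, and the output is a function of $\Pi$.

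\begin{defn}
A protocol is $(\epsilon,\delta)$-DP if $\Pr_{\D}(\Pi\in E)\le e^\epsilon\Pr_{\D'}(\Pi\in E)+\delta$ for all events $E$ and all inputs $\D,\D'$ that differ in one record of one node.
\end{defn}

We use three standard facts~\cite{dr,bs}. Adding Laplace noise of scale $s/\epsilon$ to a number of sensitivity $s$ is $(\epsilon,0)$-DP. The privacy loss of an $(\epsilon,0)$-DP release lies in $[-\epsilon,\epsilon]$ and has mean at most $\epsilon^2/2$. An $(\epsilon,\delta)$-DP protocol is $(h\epsilon,he^{h\epsilon}\delta)$-DP with respect to changes of $h$ records.

\smallskip
\textbf{2) Sparsification:}
As in~\cite{zflz}, the sparsifier $S_p$ keeps each coordinate independently with probability $p$, divides it by $p$, and sets the other coordinates to zero. We apply it in a frame in which no coordinate is large.

\begin{lem}[Kashin representation~\cite{lv}]\label{lem:kashin}
There is an absolute constant $C_{\rm K}$ such that, for every $d$, there are a matrix $U\in\R^{d\times2d}$ with $UU^\top=I$ and a measurable map $\mathbf a:\R^d\to\R^{2d}$ satisfying $U\mathbf a(\q)=\q$ and $\|\mathbf a(\q)\|_\infty\le C_{\rm K}\|\q\|/\sqrt{2d}$.
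\end{lem}

\section{A Sparse Dyadic Laplace-Masking Approach}\label{sec:main}

\subsection{Problem Formulation}

The $n$ nodes form a connected undirected graph, and node $i$ holds a dataset $\D_i$ of $m$ records. The datasets need not resemble one another. The goal is an approximate stationary point of
\[
f(\x;\D)=\frac1{nm}\sum_{i=1}^n\sum_{z\in\D_i}f(\x;z),\qquad \x\in\R^d .
\]

\begin{assum}\label{as}
(1) $f(0;\D)-\inf_\x f(\x;\D)\le\Delta$. (2) Each $f(\cdot;z)$ has an $L$-Lipschitz gradient. (3) $\|\nabla f(\x;z)\|\le G$ for all $\x$ and $z$.
\end{assum}

In~\cite{zflz} every coordinate of the gradient is assumed to be at most $G/\sqrt d$. Our algorithm does not need this stronger condition, and our hard instances satisfy it. Until Theorem~\ref{thm:main} we normalize $G=L=\Delta=1$. We will use the bound
\begin{equation}\label{eq:philow}
\Phi\ge(nm^2)^{-2/3},
\end{equation}
which holds because $\epsilon\le d$ and $\lambda\ge\max\{1,\epsilon\}$.

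\subsection{The SDL-DGD Algorithm}

Let $Q=2^J$ be the largest power of two with $Q^2\le1/\Phi$, and let $T=Q^2$. By~\eqref{eq:philow}, $J+1\le\Lambda$. The \emph{level} of an iteration $t$ is the largest $j\le J$ such that $2^j$ divides $t$. Put $B=\max\{1,\mu^2/\lambda\}$, and for $0\le j\le J$ set
\begin{gather*}
c_j=\frac{2^j}Q,\qquad A_j=\frac{C_{\rm K}c_j}{\sqrt{2d}},\qquad W_j=\frac{2dQ}{c_j},\qquad B_j=\min\{B,W_j\},\\
p_j=\frac{B_j}{W_j},\qquad \bar B_j=\lceil6\Lambda B_j\rceil,\qquad \epsilon_j=\frac{\epsilon}{4\Lambda\sqrt{\bar B_j\min\{\bar B_j,\ell\}}}.
\end{gather*}
At most $Q/c_j$ iterations have level $j$. So $W_j$ bounds the number of coordinates that a node computes at that level, and $B_j$ bounds the expected number it releases.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} \underline Sparse \underline Dyadic \underline Laplace-Masking Decentralized Gradient Descent (SDL-DGD).
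\smallskip\hrule\smallskip
\noindent\textbf{Initialization:}
\begin{enumerate}
\item[1.] Fix a rooted spanning tree of the network and set $\x_0=0$.
\end{enumerate}
\noindent\textbf{Main Loop:}
\begin{enumerate}
\item[2.] For $t=0,\dots,T-1$, with $j$ the level of $t$:
\begin{enumerate}
\item[a)] Let $\q_t(z)=\nabla f(\x_t;z)$ if $j=J$, and $\q_t(z)=\nabla f(\x_t;z)-\nabla f(\x_{t-2^j};z)$ otherwise. Node $i$ computes $\mathbf a_{i,t}=\frac1m\sum_{z\in\D_i}\mathbf a(\q_t(z))$.
\item[b)] Node $i$ releases $\mathbf r_{i,t}=S_{p_j}(\mathbf a_{i,t}+\boldsymbol\eta_{i,t})$, where $\boldsymbol\eta_{i,t}$ has independent Laplace coordinates of scale $2A_j/(m\epsilon_j)$. Once it has kept $\bar B_j$ coordinates of level $j$ in total, it drops all further ones of that level.
\item[c)] The releases are summed up the tree, and the root sends $\mathbf u_t=\frac1nU\sum_i\mathbf r_{i,t}$ back down.
\item[d)] Every node sets $\g_t=\mathbf u_t$ if $j=J$, and $\g_t=\g_{t-2^j}+\mathbf u_t$ otherwise. It then sets $\x_{t+1}=\x_t-\g_t/(Q\|\g_t\|)$, or $\x_{t+1}=\x_t$ if $\g_t=0$.
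\end{enumerate}
\item[3.] The root announces a uniformly random $\hat t$ among those $t$ with $\|\g_t\|\le\frac2T\sum_{t'}\|\g_{t'}\|$. The output is $\hat\x=\x_{\hat t}$.
\end{enumerate}
\hrule\medskip

\begin{rem}
The methods of~\cite{lgr,diff2} add up a long run of consecutive gradient differences. Each difference must then be very accurate, which is costly when privacy losses add linearly. Here $\g_t$ is a sum of at most $J+1$ terms. Level $j$ has at most $Q/c_j$ queries of size $c_j$, so all levels have the same total sensitivity and can share the budget equally.
\end{rem}

\subsection{Main Theoretical Results}

Below, $C$ and $c$ are positive absolute constants whose values may change from line to line.

\smallskip
\textbf{1) Privacy Analysis:}
The data enter the protocol only in Step 2b), and the cap in that step limits the number of releases with certainty.

\begin{thm}[Privacy Guarantee]\label{thm:priv}
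Under Assumption~\ref{as}, SDL-DGD is $(\epsilon,\delta)$-DP. This includes the case $\delta=0$.
\end{thm}

\textbf{2) Convergence Analysis:}
The transmit probabilities $p_j$ balance the sparsification noise against the masking noise.

\begin{thm}[Convergence]\label{thm:conv}
Under Assumption~\ref{as}, $\E\|\nabla f(\hat\x;\D)\|^2\le C\Lambda^5\Phi$. The algorithm takes at most $1/\Phi$ iterations. Each node releases at most $7\Lambda^2B$ masked coordinates in the whole run, and each tree link carries at most $3d$ coordinates per iteration.
\end{thm}

\textbf{3) Lower Bound:}
The criterion of~\cite{zflz} is the smallest gradient among all iterates. We therefore allow the protocol to output a list.

\begin{thm}[Lower Bound]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Suppose that
\begin{equation}\label{eq:cond}
d\ge C_0\Lambda,\qquad 0\le\delta\le(nm)^{-20},\qquad \Phi\le\Lambda^{-C_0}.
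\end{equation}
Then there is a loss on a finite record space that satisfies Assumption~\ref{as} for all datasets, has $\|\nabla f(\x;z)\|_\infty\le1/\sqrt d$, and is hard in this sense. For every $(\epsilon,\delta)$-DP protocol that outputs at most $(nm)^{10}$ points $\x_1,\x_2,\dots$, some input $\D$ has
\[
\E\min_t\|\nabla f(\x_t;\D)\|^2\ge c\Lambda^{-16}\Phi .
\]
\end{thm}

\begin{rem}
The hard loss consists of many independent blocks. In each block, all stationary points lie at the end of a hidden path with $K\approx\Phi^{-1/2}$ steps. Each site on the path stores a weak pointer to the next site. Pairs of nodes hold random shares of this information, so neither can follow the path alone. Privacy limits the total Fisher information about the pointers, so erasing a typical pointer goes unnoticed. A second branch can then be attached at that site, also unnoticed. Hence the protocol cannot tell which branch is the true one. The dependence on $\delta$ comes from storing the pointers in groups of identical records.
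\end{rem}

Together, these results give the trade-off.

\begin{thm}[Training-Privacy Trade-off]\label{thm:main}
Fix any connected network and any $G,L,\Delta>0$. Let $\mathcal E^*$ be the smallest worst-case value of $\E\|\nabla f(\hat\x;\D)\|^2$ that $(\epsilon,\delta)$-DP protocols achieve under Assumption~\ref{as}. Then
\[
c\Lambda^{-16}\min\{G^2,L\Delta\}\,\Phi\ \le\ \mathcal E^*\ \le\ C\Lambda^5\max\{G^2,L\Delta\}\,\Phi ,
\]
where the left inequality assumes~\eqref{eq:cond}. In particular, for $G^2=L\Delta=1$, $m\epsilon\ge1$ and $\delta=0$, under~\eqref{eq:cond},
\[
\mathcal E^*=\begin{cases}\tilde\Theta\big((d/(nm\epsilon))^{2/3}\big),& m\epsilon\le d\sqrt n,\\[2pt] \tilde\Theta\big(d/(\sqrt n\,m\epsilon)\big),& m\epsilon\ge d\sqrt n.\end{cases}
\]
\end{thm}

\begin{rem}\label{rem:source}
Theorem~4 of~\cite{zflz} states a rate $\tilde O(m^{-2})$ for the best of $O(m^4)$ iterates. Its constants are polynomial in $d$, and its iterates are functions of the transcript. This cannot hold as stated. Take $n=2$, $\epsilon=1$, $\delta=(2m)^{-20}$, $d=\lceil2C_0\ln m\rceil$ and $m$ large. Theorem~\ref{thm:lower} then gives $\tilde\Omega(m^{-4/3})$. The discrepancy comes from the privacy proof in~\cite{zflz}, which applies amplification by subsampling at rate $\tau$ to a query with the full-batch sensitivity $2G/m$. A minibatch average has sensitivity $2G/(\tau m)$. The proper benchmark for our upper bound is therefore~\cite{lgr}.
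\end{rem}

\textbf{4) Insights for Privacy and Communication Co-Design:}
We draw three conclusions, taking $m\epsilon\ge1$.

\emph{When does $\delta$ help?} By~\eqref{eq:phi}, $\Phi$ stops depending on $\delta$ once $\ell\ge\min\{\mu,(d\sqrt n\,\mu)^{1/2}\}$. From that point on one may as well require pure privacy. For two nodes, $\epsilon=1$, logarithmic $d$ and $\ln(1/\delta)=m^a$ with $a>0$, the optimal rate is $\tilde\Theta(m^{-\max\{1,(4-2a)/3\}})$. So no purification procedure for transcripts can preserve the rate $m^{-4/3}$.

\emph{When does sparsification help?} At $\delta=0$, our analysis with all $p_j=1$ yields only the term $d/(\sqrt n\,\mu)$. For $\mu<d\sqrt n$, releasing about $\mu$ coordinates per node improves this by the factor $(d\sqrt n/\mu)^{1/3}$. This supports the view of~\cite{zflz} that sparsification can aid privacy.

\emph{What does decentralization cost?} A single node can do much better. Gradient descent shows that some point within distance $O(1/\eta)$ of the origin has gradient norm at most $\eta$. Run the exponential mechanism~\cite{dr} with score $-\|\nabla f\|$ on an $\eta$-net of that ball, with $\eta=d/\mu<1$. This gives squared gradient norm $\tilde O(d^2/\mu^2)$ with $\delta=0$; see~\cite{luw} for a better dependence on $d$ when $\delta>0$. In logarithmic dimension, splitting the data between two nodes thus turns $m^{-2}$ into $m^{-1}$.

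\section{Conclusion}\label{sec:concl}

We determined the training-privacy trade-off of decentralized non-convex learning, up to logarithmic factors, for pure privacy and for all $\delta\le(nm)^{-20}$. A sparsified Laplace mechanism on dyadic gradient differences attains it on every connected network. The bounds match in $G$, $L$ and $\Delta$ only when $G^2$ and $L\Delta$ are comparable, and we have not optimized the logarithms. The lower bound uses heterogeneous data, so similar datasets may allow faster rates. The algorithm uses full local gradients and a spanning tree, and we have not evaluated it experimentally.

\appendix
\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:priv}}

Consider two inputs that differ in one record of node $i$. Condition on all coins except the Laplace noise of node $i$. This fixes the times and coordinates of its releases, and the transcript becomes a function of the released numbers and the other nodes' data.

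Given the earlier releases, the iterates are fixed. Each step has length at most $1/Q$, so $\|\q_t(z)\|\le c_j$ at level $j$. By Lemma~\ref{lem:kashin}, each coordinate of $\mathbf a_{i,t}$ has sensitivity at most $2A_j/m$. Its release is therefore $(\epsilon_j,0)$-DP.

The total privacy loss is the sum of the losses of the releases. There are at most $\Lambda$ levels, and those with $\bar B_j\le\ell$ contribute at most $\sum_j\bar B_j\epsilon_j\le\epsilon/4$ with certainty. If $\delta=0$, there are no other levels. Otherwise the remaining levels have $\sum_j\bar B_j\epsilon_j^2\le2\rho$, where $\rho=\epsilon^2/(32\ell)$. By the Azuma--Hoeffding inequality, their total loss exceeds $\rho+2\sqrt{\rho\ln(1/\delta)}\le\epsilon/2$ with probability at most $\delta$. This implies $(\epsilon,\delta)$-DP. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

The counts follow from $T\le1/\Phi$ and $\bar B_j\le7\Lambda B_j$. For the error bound we may assume $\Phi<1$, since gradients have norm at most one.

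\emph{Step 1: Removing the cap.} The number of coordinates that a node selects at level $j$ is binomial with mean at most $B_j$. By the Chernoff bound, it exceeds $\bar B_j$ with probability at most $2^{-6\Lambda}$. So the cap is ever active with probability at most $n\Lambda2^{-6\Lambda}\le(nm)^{-2}\le\Phi$. It suffices to analyze the algorithm without the cap and add $\Phi$ to the error.

\emph{Step 2: Estimation error.} Given the past, $\mathbf u_t$ is an unbiased estimate of the average of $\q_t(z)$ over all records. Since $\|U\|=1$, its total variance is at most
\[
\frac{C_{\rm K}^2c_j^2}{n}\Big(\frac{1-p_j}{p_j}+\frac8{p_jm^2\epsilon_j^2}\Big).
\]
Checking the cases $\mu\le1$, $1<\mu\le\ell$ and $\mu>\ell$ shows that $\min\{B,\ell\}\le\lambda\le B$. The second term in the parentheses is thus at most
\[
C\Lambda^4W_j\min\{B_j,\ell\}/\mu^2\le C\Lambda^4W_j\min\{\lambda,W_j\}/\mu^2 .
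\]
The first term vanishes unless $B<W_j$. In that case it is at most $W_j/B\le W_j\lambda/\mu^2$, and $\lambda<W_j$, so it obeys the same bound. Since $c_jW_j=2dQ$ and $c_j\le1$, the variance is at most
\[
C\Lambda^4\min\Big\{\frac{Qd\lambda}{n\mu^2},\ \frac{Q^2d^2}{n\mu^2}\Big\}\le C\Lambda^4\Phi .
\]
The last inequality holds because $Q\le\Phi^{-1/2}$ and $\Phi$ equals the second or the third term of~\eqref{eq:phi}. The error $\mathbf e_t=\g_t-\nabla f(\x_t;\D)$ is a sum of at most $J+1$ such martingale differences. Hence $\E\|\mathbf e_t\|^2\le C\Lambda^5\Phi$.

\emph{Step 3: Descent.} Smoothness gives
\[
f(\x_{t+1};\D)\le f(\x_t;\D)-\frac{\|\g_t\|-\|\mathbf e_t\|}Q+\frac1{2Q^2}.
\]
Summing over $t$ yields $\frac1T\sum_t\|\g_t\|\le\frac3{2Q}+\frac1T\sum_t\|\mathbf e_t\|$. At least half of the indices are eligible for $\hat t$, so
\[
\E\|\nabla f(\hat\x;\D)\|^2\le2\,\E\Big(\frac3Q+\frac2T\sum_t\|\mathbf e_t\|\Big)^2+\frac4T\sum_t\E\|\mathbf e_t\|^2 .
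\]
This is at most $C\Lambda^5\Phi$, because $Q^{-2}\le4\Phi$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The notation of this proof is independent of that of the algorithm. Set
\[
b=\lceil20\Lambda\rceil,\qquad K=\lceil b^5\Phi^{-1/2}\rceil,\qquad M=\lfloor d/(2b+1)\rfloor .
\]
We choose $C_0$ last. By~\eqref{eq:cond} and~\eqref{eq:philow}, a large $C_0$ makes $b$ exceed any given constant and ensures that
\begin{equation}\label{eq:room}
M\ge d/(6b),\qquad \sqrt n\,m\ge\Phi^{-3/4}\ge4Kb^8 .
\end{equation}

\subsubsection*{Step 1: A landscape with a hidden path}

A point $\xi=(\tau,y^0,y^1)\in\R^{2b+1}$ consists of a clock and two registers. We write $y^k$ for $y^{k\bmod2}$. Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $u\in\{\pm1\}^b$ define
\[
A_u(y)=\prod_j\psi(u_jy_j),\qquad N_u(y)=\prod_j\psi(u_jy_j-1),\qquad r(a)=\int_0^{|a|}\psi(\theta-2)\,d\theta .
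\]
Note that $N_u(y)>0$ implies $A_u(y)=1$ and $\sign(y)=u$. Define the following functions of $\tau$:
\begin{gather*}
\omega_0=1-\psi(3\tau-1),\qquad \omega_k=\psi(3(\tau-k)+2)-\psi(3(\tau-k)-1)\quad(1\le k\le K),\\
\alpha_k=\psi(3(\tau-k))-\psi(3(\tau-k)-2)\quad(0\le k\le K).
\end{gather*}
On the middle third of $[k,k+1]$, the weight passes from $\omega_k$ to $\omega_{k+1}$, and $\alpha_k=1$. Outside $[k,k+1]$ we have $\alpha_k=0$.

Let $\gamma=1/(C_1Kb)$, with a constant $C_1\ge2$ fixed below. A \emph{site} is a pair $(k,u)$ with $1\le k\le K$ and $u\in\{\pm1\}^b$. It has $2b+1$ \emph{columns}: one wall, $b$ forward pointers and $b$ backward pointers. Each column $c$ carries a function $\phi_c$:
\begin{align*}
\text{wall:}&\quad-\frac{2\tau}K\omega_kN_u(y^k)-\gamma A_u(y^k)\big[b(\omega_k+\alpha_k+\alpha_{k-1})+\omega_k\langle u,\tanh y^k\rangle\big],\\
\text{forward pointer }j:&\quad-\gamma\,\alpha_kA_u(y^k)\tanh y^{k+1}_j,\\
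\text{backward pointer }j:&\quad-\gamma\,\alpha_{k-1}A_u(y^k)\tanh y^{k-1}_j .
\end{align*}
Here $\tanh$ acts coordinatewise. For coefficients $w=(w_c)$, let $V(\xi;w)=V_0(\xi)+\sum_cw_c\phi_c(\xi)$, where
\[
V_0(\xi)=\frac\tau K(1-2\omega_0)+\gamma\sum_j\big(r(y^0_j)+r(y^1_j)\big)-\gamma\alpha_0\langle\mathbf 1,\tanh y^1\rangle .
\]
The functions of site $(k,u)$ vanish outside the open set $\{|\tau-k|<1,\ u_jy^k_j>0\ \forall j\}$, and each point lies in at most two of these sets. This gives the following property.
\begin{itemize}
\item[(P)] The function $\phi_c$ and its partial derivatives of order at most two are $O(1)$ for walls and $O(\gamma)$ for pointers. At each point they vanish for all but two sites. The first and second partial derivatives of $V_0$ are $O(1)$. Also, $V_0\ge-O(1)$ and $V(0;w)=0$.
\end{itemize}

A \emph{path} is a sequence $v=(v_1,\dots,v_K)$ in $\{\pm1\}^b$ with $v_1=\mathbf 1$. Put $v_0=v_{K+1}=0$. The coefficients $w(v)$ give site $(k,v_k)$ the wall value $1$, the forward pointers $v_{k+1}$ and the backward pointers $v_{k-1}$. They are zero on all other sites.

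\begin{lem}\label{lem:land}
Suppose $|w_c-w_c(v)|$ is at most $1/(Kb^2)$ for all walls and at most $1/b^2$ for all pointers. Then $\|\nabla V(\xi;w)\|\ge c\gamma$ whenever $\sign(y^K)\ne v_K$.
\end{lem}

\begin{proof}
By (P), replacing $w$ with $w(v)$ changes each partial derivative by $O(\gamma/b)$. So it suffices to take $w=w(v)$, assume $\|\nabla V\|_\infty<c_1\gamma$ with $c_1=\tanh'(3)$, and deduce $\sign(y^K)=v_K$.

Write $N_k=N_{v_k}(y^k)$, $A_k=A_{v_k}(y^k)$ and $N_0=1$. Then $V=\frac\tau K(1-2S)+\gamma E$, where $S=\sum_{k=0}^K\omega_kN_k$ and $|\partial_\tau E|\le Cb$. Fix $C_1$ so that $\gamma|\partial_\tau E|\le1/(2K)$. If
\begin{equation}\label{eq:flat}
S\in\{0,1\}\quad\text{and}\quad\partial_\tau S=0,
\end{equation}
then $|\partial_\tau V|\ge1/(2K)\ge\gamma$, contrary to our assumption. So~\eqref{eq:flat} fails. This rules out $\tau\le0$ and $\tau\ge K+1$.

Let $\tau\in[k,k+1]$ with $0\le k\le K$, and put $\mathcal L=\{k,k+1\}\cap\{1,\dots,K\}$. Apart from the terms $\gamma r(\cdot)$, the terms of $V$ that involve the registers are
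\begin{gather*}
-\tfrac{2\tau}K\omega_lN_l\quad\text{and}\quad-\gamma\omega_lA_l\big(b+\langle v_l,\tanh y^l\rangle\big)\qquad(l\in\mathcal L),\\
-\gamma\alpha_kA_l\big(b+\langle v_{l'},\tanh y^{l'}\rangle\big)\qquad(l\in\mathcal L,\ \{l,l'\}=\{k,k+1\}),
\end{gather*}
and, if $k=0$, the term $-\gamma\alpha_0\langle v_1,\tanh y^1\rangle$. For $l\in\mathcal L$, each of them is nonincreasing in every variable $a_j=v_{l,j}y^l_j$.

Call $l\in\mathcal L$ \emph{pushed} if, in one of these terms, the factor multiplying $-\gamma\langle v_l,\tanh y^l\rangle$ equals one at $\xi$. If $l$ is pushed and $a_j\le2$, then
\[
-\partial V/\partial a_j\ge\gamma\big(\tanh'(a_j)-r'(a_j)\big)\ge c_1\gamma ,
\]
because $r'\le0$ on $(-\infty,2]$ and $r'=-1$ on $(-\infty,-3]$. So a pushed $l$ has all $a_j>2$, and hence $N_l=1$. There are now three cases.

If $\tau$ lies in the first or last third of $[k,k+1]$, all the weights $\omega_l$ have zero derivative. Either they all vanish or exactly one is nonzero, and it equals $1$. For that index $l$, if $l\ge1$ and $N_l>0$, then $l$ is pushed and $N_l=1$. So~\eqref{eq:flat} holds.

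If $\tau$ lies in the middle third and $k<K$, then $\alpha_k=1$. If $N_k>0$, then $k+1$ is pushed. If $N_{k+1}>0$, then $k=0$ or $k$ is pushed. Therefore $N_k=N_{k+1}\in\{0,1\}$. Since $\omega_k+\omega_{k+1}=1$, \eqref{eq:flat} holds again.

The remaining case is $k=K$, where $S=\omega_KN_K$. As~\eqref{eq:flat} fails, $N_K>0$, and so $\sign(y^K)=v_K$.
\end{proof}

\subsubsection*{Step 2: The loss and the random datasets}

Take $M$ disjoint copies of all columns, called \emph{blocks}. A record $z$ has an entry $z_c\in\{-1,0,1\}$ in every column. Let $\kappa=1/(8b)$ and $n'=2\lfloor n/2\rfloor$, and define the weights
\[
\varsigma_c=\frac{n(m+1)}{n'm\kappa}\le24b\quad\text{for walls},\qquad \varsigma_c=\frac{nK}{n'\kappa}\le12bK\quad\text{for pointers}.
\]
Split $M(2b+1)$ of the coordinates of $\x$ into blocks $\x^1,\dots,\x^M$, and set
\[
f(\x;z)=\frac1{\Gamma M}\sum_{q=1}^MV\big(\sqrt M\,\x^q;\ (\varsigma_cz_c)_{c\in\text{block }q}\big),\qquad\Gamma=C_2b^2 .
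\]
By (P), each summand is at least $-O(b)$, and its first and second partial derivatives in $\xi$ are $O(b)$. Since $d\le6bM$, a large constant $C_2$ gives Assumption~\ref{as} and $\|\nabla f\|_\infty\le1/\sqrt d$. If $\bar z_c$ denotes the average of column $c$ over all $nm$ records, then
\begin{equation}\label{eq:blocks}
\|\nabla f(\x;\D)\|^2=\frac1{\Gamma^2M}\sum_q\big\|\nabla V\big(\sqrt M\,\x^q;(\varsigma_c\bar z_c)_{c\in\text{block }q}\big)\big\|^2 .
\end{equation}

\emph{Replication.} Put
\[
h=\max\Big\{1,\Big\lfloor\min\Big\{m,\ \frac{\ln(1/\delta)}{2\epsilon},\ \frac{\sqrt n\,m}{4Kb^8}\Big\}\Big\rfloor\Big\},\qquad s=\Big\lceil\frac{2m}{Kh}\Big\rceil,\qquad\beta=\frac m{Ksh}\le\frac12 .
\]
These choices have four consequences.
\begin{itemize}
\item We have $sh\le m$. This is clear if $s=1$, and otherwise $sh\le4m/K$.
\item By~\eqref{eq:room}, $h\le\sqrt n\,m/(4Kb^8)$. Hence $sh^2\le2mh/K+h^2\le nm^2/(K^2b^8)$, that is, $ns\beta^2\ge b^8$.
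\item The protocol is $(h\epsilon,m\sqrt\delta)$-DP for changes of $h$ records, since $h=1$ or $h\epsilon\le\frac12\ln(1/\delta)$.
\item We have $h\ge\frac13\min\{m,\ 1+\ln(1/\delta)/(2\epsilon),\ \sqrt n\,m/(4Kb^8)\}$, and therefore
\begin{equation}\label{eq:h}
\max\{1,h\epsilon\}\ge\frac1{12b^8}\min\Big\{\lambda,\frac{\sqrt n\,\mu}K\Big\}.
\end{equation}
\end{itemize}

\emph{The data of one node.} Given parameters $a_c\in[-1,1]$, a node draws independent signs as follows.
\begin{itemize}
\item For the pointer columns it draws $s$ sign vectors, in which entry $c$ has mean $\beta a_c$. Each vector is copied into its own group of $h$ records. The other records have zeros in these columns.
\item For the wall columns, record $l\in\{1,\dots,m\}$ gets a sign with mean $\frac m{m+1}\operatorname{clip}(ma_c+m+1-2l)$, where $\operatorname{clip}$ is the projection onto $[-1,1]$. These means add up to $m^2a_c/(m+1)$. At most one of the clipped values lies in $(-1,1)$, so the variances add up to at most $3$.
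\end{itemize}

\emph{Sharing between nodes.} A \emph{state} $\sigma=(\rho_c,w_c)_c$ gives each column a radius $\rho_c>0$ and a value $w_c$, with $\rho_c+\kappa|w_c|\le1$. For each pair of nodes $(2i-1,2i)$, draw independent \emph{masks} $\zeta_{i,c}$ uniformly from $[-1,1]$. The two nodes use the parameters
\[
a_c=\rho_c\zeta_{i,c}+\kappa w_c\qquad\text{and}\qquad a_c=-\rho_c\zeta_{i,c}+\kappa w_c ,
\]
respectively. If $n$ is odd, the last node holds zero records. The masks cancel, so $\E[\varsigma_c\bar z_c\mid\zeta]=w_c$. Let $P_\sigma$ be the resulting law of the transcript.

Let $\vv$ consist of one uniformly random path per block, chosen independently. In the state $\sigma(\vv)$, the sites on each path $v$ are \emph{planted}: their columns have $(\rho_c,w_c)=(1-\kappa,w_c(v))$. All other columns have $(1,0)$. Our hard input is drawn from this state.

Condition on $\vv$ and $\zeta$, and apply Bernstein's inequality to walls and Hoeffding's inequality to pointers. For each column, with probability at least $1-e^{-3b}$, the error $|\varsigma_c\bar z_c-w_c|$ is at most
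\[
\frac{Cb^2}{\sqrt n\,m}\le\frac1{Kb^2}\quad\text{for a wall},\qquad\frac{Cb^{3/2}}{\beta\sqrt{ns}}\le\frac1{b^2}\quad\text{for a pointer}.
\]
There are at most $dK2^b\le e^b$ columns. Therefore
\begin{equation}\label{eq:conc}
\Pr(\text{the hypothesis of Lemma~\ref{lem:land} holds in every block})\ge3/4 .
\end{equation}

\subsubsection*{Step 3: What privacy implies}

The coins of the nodes are independent. So, given the earlier messages, the law of the next message depends on the input only through the sender's dataset. Take its density with respect to its average over the finitely many datasets, and multiply over the steps. This shows that the density of the transcript is a product of one factor per node, each depending only on the transcript and that node's dataset. The product form persists when the datasets are drawn independently given their parameters.

Let $\Psi_\sigma(\zeta)$ be the square root of the density of the transcript, given the state and the masks. Norms of such functions are $L^2$ norms. We write $H(P,P')$ for the $L^2$ distance between the square roots of two densities. It is a metric, it bounds the total variation distance, and $H^2$ is jointly convex.

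The first lemma uses a passage from approximate to pure privacy of the kind found in~\cite{bns}.

\begin{lem}\label{lem:atom}
Let $Z$ be a finite vector of independent signs with means $\theta_c$. Suppose that the law of $\Pi$ given $Z$ is $(\epsilon',\delta')$-DP with respect to arbitrary changes of $Z$. Then
\[
\sum_c\Big(\E\big(\E[Z_c-\theta_c\mid\Pi]\big)^2-16\delta'\Big)_+\le6\min\{\epsilon',\epsilon'^2\}.
\]
\end{lem}

\begin{proof}
Let $p_z$ be the density of $\Pi$ given $Z=z$, and let $p_0$ be one of these densities. Clip $p_z$ to the interval $[e^{-\epsilon'}p_0,e^{\epsilon'}p_0]$. This removes mass at most $\delta'$ and adds mass at most $\delta'$. Restore total mass one by moving the result toward $p_0$, either where it exceeds $p_0$ or where it is below $p_0$. The new density $\tilde p_z$ stays in the interval and is within total variation $\delta'$ of $p_z$. Moreover,
\[
\mathrm{KL}(\tilde p_z\|p_0)\le\min\{\epsilon',(e^{\epsilon'}-1)^2\}\le3\min\{\epsilon',\epsilon'^2\}.
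\]
Let $\tilde\Pi$ be drawn from $\tilde p_Z$. By Pinsker's inequality and the independence of the signs,
\[
\sum_c\E\big(\E[Z_c-\theta_c\mid\tilde\Pi]\big)^2\le2\sum_cI(Z_c;\tilde\Pi)\le2I(Z;\tilde\Pi)\le6\min\{\epsilon',\epsilon'^2\}.
\]
Finally, for $|Y|\le2$ we have $\E(\E[Y\mid\Pi])^2=\sup_{|\varphi|\le2}\E[2\varphi(\Pi)Y-\varphi(\Pi)^2]$. The integrand lies in $[-12,4]$. So replacing $\tilde\Pi$ by $\Pi$ changes each term by at most $16\delta'$.
\end{proof}

Put $\chi=16m^7\sqrt\delta$. Write $\partial_{i,c}$ for the derivative with respect to $\zeta_{i,c}$.

\begin{lem}\label{lem:fisher}
For every state $\sigma$, every pair $i$ and almost every $\zeta$, the numbers $\mathcal J_c=(\|\partial_{i,c}\Psi_\sigma(\zeta)\|^2-\chi)_+$ satisfy
\[
\sum_{c\ \mathrm{pointer}}\mathcal J_c\le\frac{24\mu^2}{K^2\max\{1,h\epsilon\}},\qquad\sum_c\mathcal J_c\le12m^6d .
\]
\end{lem}

\begin{proof}
Fix a node and one type of column. Its entries of this type are generated by $s'$ independent sign vectors $Z^l$, where $Z^l_c$ has mean $\theta_l(a_c)$. Let $R$ bound $|\theta_l'|/(1-\theta_l^2)$. The score of the transcript with respect to $a_c$ is
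\[
\sum_{l=1}^{s'}\frac{\theta_l'}{1-\theta_l^2}\,\E[Z^l_c-\theta_l\mid\Pi].
\]
The law of $\Pi$ given $Z^l$ is a mixture over the remaining data, which are independent of $Z^l$. It is therefore $(\epsilon',\delta')$-DP, with
\[
(s',R,\epsilon',\delta')=(s,\,2\beta,\,h\epsilon,\,m\sqrt\delta)\ \text{ for pointers},\qquad(s',R,\epsilon',\delta')=(m,\,m^2,\,\epsilon,\,\delta)\ \text{ for walls}.
\]
In both cases $16s'^2R^2\delta'\le\chi$. By Cauchy--Schwarz and Lemma~\ref{lem:atom}, the Fisher informations $\mathcal I_c=4\|\partial_{a_c}\Psi\|^2$ satisfy
\[
\sum_c(\mathcal I_c-\chi)_+\le6s'^2R^2\min\{\epsilon',\epsilon'^2\}.
\]
For pointers, $s\beta=m/(Kh)$ turns the right side into the first bound of the lemma, and it is also at most $6m^3d$. For walls it is at most $6m^6d$. Since $\rho_c\le1$, the quantity $\|\partial_{i,c}\Psi\|^2$ is at most the average of $\mathcal I_c$ over the two nodes of the pair. The lemma follows.
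\end{proof}

The next lemma bounds the effect of changing the state by the effect of moving the masks within the \emph{old} state. Its two inequalities are due to~\cite{jayram} and~\cite{bjks}, and we include their proofs.

\begin{lem}\label{lem:switch}
Let the states $\sigma$ and $\sigma'$ satisfy $\rho'_c+\kappa|w'_c-w_c|\le\rho_c$ for all $c$. Obtain $\zeta^{i,\pm}$ from $\zeta$ by replacing each $\zeta_{i,c}$ with $(\rho'_c\zeta_{i,c}\pm\kappa(w'_c-w_c))/\rho_c\in[-1,1]$. Then
\[
H^2(P_\sigma,P_{\sigma'})\le8\sum_{i,\pm}\E_\zeta\|\Psi_\sigma(\zeta^{i,\pm})-\Psi_\sigma(\zeta)\|^2 .
\]
\end{lem}

\begin{proof}
By convexity we may fix $\zeta$. For a set $X$ of nodes, let $\Psi_X$ be the root density when the nodes in $X$ use their $\sigma'$-parameters and the others use their $\sigma$-parameters. Put $D(X)=\|\Psi_X-\Psi_\emptyset\|^2$.

For disjoint $X$ and $Y$, the product form gives $\Psi_X\Psi_Y=\Psi_{X\cup Y}\Psi_\emptyset$. Hence $D(X\cup Y)=\|\Psi_X-\Psi_Y\|^2$. For an even number $N$ of disjoint sets, it follows that $\sum_{j<j'}D(X_j\cup X_{j'})\le N\sum_jD(X_j)$. Averaging over perfect matchings, we can merge the sets in pairs so that $\sum D$ grows by a factor of at most $N/(N-1)$. Start from the singletons, padded with empty sets to a power of two, and repeat. As $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, we obtain $D(\text{all nodes})\le4\sum_jD(\{j\})$.

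Now consider the first node of pair $i$. Its $\sigma'$-parameter at $\zeta$ equals its $\sigma$-parameter at $\zeta^{i,+}$. Let $F_0,F_1$ be its factors in the state $\sigma$ at $\zeta$ and at $\zeta^{i,+}$. Let $G_0,G_1$ be the corresponding products of the factors of all other nodes, and put $p_{xy}=F_xG_y$. Pointwise,
\[
\sqrt{p_{00}p_{10}}+\sqrt{p_{01}p_{11}}=\sqrt{F_0F_1}\,(G_0+G_1)\ge2\sqrt{p_{00}p_{11}} .
\]
Integrating gives $H^2(p_{00},p_{10})\le2H^2(p_{00},p_{11})$. This says that $D(\{2i-1\})\le2\|\Psi_\sigma(\zeta^{i,+})-\Psi_\sigma(\zeta)\|^2$. The second node is handled in the same way with $\zeta^{i,-}$. An unpaired node has $D=0$.
\end{proof}

\subsubsection*{Step 4: Switching to another path}

Independently of $\vv$, choose a uniform block $q$ and a uniform $k\in\{1,\dots,K-1\}$. Let $v$ be the path of block $q$. Put $v'_l=v_l$ for $l\le k$. For $l>k$, draw $v'_l$ independently and uniformly from $\{\pm1\}^b\setminus\{v_l\}$. Let $\vv'$ be $\vv$ with $v$ replaced by $v'$. Given $(q,k)$, the pair $(\vv,\vv')$ is exchangeable.

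We change $\sigma(\vv)$ in two stages, both within block $q$.
\begin{itemize}
\item \emph{Erasing.} Set the forward pointers of site $(k,v_k)$ to $(\rho_c,w_c)=(1-2\kappa,0)$. Call the result $\sigma^\circ$. It does not depend on $v'$.
\item \emph{Planting.} For all $l>k$, plant the site $(l,v'_l)$ with the values $w(v')$. Call the result $\sigma^*$. It is symmetric in $\vv$ and $\vv'$.
\end{itemize}
Lemma~\ref{lem:switch} applies to both stages. On a single site, its replacement of the masks is a coordinatewise affine map of the cube into itself. The slopes are at least $1-2\kappa$ on $b$ coordinates when erasing, and $1-\kappa$ on $2b+1$ coordinates when planting. Each coordinate moves by at most $3\kappa$. As $\kappa=1/(8b)$, we get the following property.
\begin{itemize}
\item[(Q)] On one site, the replacement moves the masks by Euclidean distance at most $1$. At every point of the segment from the old masks to the new ones, their law is at most twice the uniform law.
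\end{itemize}
All sign probabilities lie in $(0,1)$, so $\Psi_\sigma$ is Lipschitz and piecewise smooth. If $\zeta'$ differs from $\zeta$ only in the columns $\mathcal S$ of pair $i$, and $\|\zeta'-\zeta\|\le1$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:seg}
\|\Psi_\sigma(\zeta')-\Psi_\sigma(\zeta)\|^2\le\int_0^1\sum_{c\in\mathcal S}\big\|\partial_{i,c}\Psi_\sigma\big(\zeta+\theta(\zeta'-\zeta)\big)\big\|^2d\theta .
\end{equation}

\emph{Erasing is not noticed.} Given $\vv$, the $M(K-1)$ choices of $(q,k)$ erase disjoint sets of $b$ pointer columns. Apply Lemma~\ref{lem:switch}, then~\eqref{eq:seg} and (Q), and average over $(q,k)$ using the first bound of Lemma~\ref{lem:fisher}. This yields
\[
\E H^2(P_{\sigma(\vv)},P_{\sigma^\circ})\le Cn\Big(\frac{\mu^2}{MK^3\max\{1,h\epsilon\}}+b\chi\Big).
\]
By~\eqref{eq:room}, \eqref{eq:h} and~\eqref{eq:phi}, the first term contributes at most
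\[
Cb^9\max\Big\{\frac{n\mu^2}{d\lambda K^3},\frac{\sqrt n\,\mu}{dK^2}\Big\}\le Cb^9\max\big\{(\Phi K^2)^{-3/2},(\Phi K^2)^{-1}\big\}\le\frac Cb .
\]
Since $\sqrt\delta\le(nm)^{-10}$ and $nm\ge b^8$, the second term also contributes at most $C/b$.

\emph{Planting is not noticed.} Fix $\vv$, $q$, $k$, a pair $i$ and a sign $\pm$. Let $\zeta^{(l)}$ be $\zeta$ with the replacement carried out on the sites $(j,v'_j)$ with $k<j\le l$. Thus $\zeta^{(l)}=\zeta$ for $l\le k$, and $\zeta^{(K)}=\zeta^{i,\pm}$.

Fix $l>k$ and condition on all $v'_j$ with $j\ne l$. The replacement on site $(j,v'_j)$ involves only $v'_{j-1}$, $v'_j$ and $v'_{j+1}$. So the law $\nu$ of $\zeta^{(l-2)}$ does not depend on $v'_l$. A point on the segment from $\zeta^{(l-1)}$ to $\zeta^{(l)}$ differs from $\zeta^{(l-2)}$ on at most two sites, on which $\nu$ is uniform. By (Q), its law is at most $4\nu$, whatever $v'_l$ is. Now $v'_l$ is uniform over $2^b-1$ values, and these select disjoint sets of columns. So~\eqref{eq:seg} and the second bound of Lemma~\ref{lem:fisher} give
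\[
\E\|\Psi_{\sigma^\circ}(\zeta^{(l)})-\Psi_{\sigma^\circ}(\zeta^{(l-1)})\|^2\le4\Big(\frac{12m^6d}{2^b-1}+(2b+1)\chi\Big).
\]
Combine the at most $K$ values of $l$ by the triangle inequality, and apply Lemma~\ref{lem:switch}. Since $K^2\le nm^2$ and $2^b\ge(nmd)^{13}$,
\[
\E H^2(P_{\sigma^\circ},P_{\sigma^*})\le CnK^2\big(m^6d\,2^{-b}+b\chi\big)\le\frac Cb .
\]

By exchangeability, the same two bounds hold on the way from $\sigma(\vv')$ to $\sigma^*$. Therefore
\begin{equation}\label{eq:tv}
\E\,\mathrm{TV}(P_{\sigma(\vv)},P_{\sigma(\vv')})\le C/\sqrt b\le1/8 .
\end{equation}

\subsubsection*{Step 5: Conclusion}

Let $\mathcal Y_q(\Pi)$ be the set of patterns $\sign(y^K)$ in block $q$ of the listed points. It has at most $(nm)^{10}$ elements. When $\Pi$ is drawn from $P_{\sigma(\vv)}$, the vector $v'_K$ is uniform over $2^b-1$ values given $(\vv,q,k,\Pi)$. So $v'_K\in\mathcal Y_q(\Pi)$ with probability at most $1/8$. By~\eqref{eq:tv}, this probability is at most $1/4$ when $\Pi$ is drawn from $P_{\sigma(\vv')}$. By exchangeability, $v_K\in\mathcal Y_q(\Pi)$ with probability at most $1/4$ when $\Pi$ is drawn from $P_{\sigma(\vv)}$.

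Combine this with~\eqref{eq:conc} and Lemma~\ref{lem:land}. With probability at least $1/2$, every listed point has $\|\nabla V\|\ge c\gamma$ in the random block $q$. A minimum of averages is at least the average of the minima, so~\eqref{eq:blocks} gives
\[
\E\min_t\|\nabla f(\x_t;\D)\|^2\ge\frac{c\gamma^2}{\Gamma^2}\ge\frac c{K^2b^6}\ge c\Lambda^{-16}\Phi .
\]
The expectation includes the random input, so some fixed input satisfies the same bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $R>0$, let $\tilde f(\x;z)=(L/R^2)f(R\x/L;z)$. This divides gradients by $R$, smoothness constants by $L$, and the initial gap by $R^2/L$. With $R^2=\max\{G^2,L\Delta\}$, every instance of Assumption~\ref{as} becomes a normalized instance, and Theorems~\ref{thm:priv} and~\ref{thm:conv} give the upper bound. With $R^2=\min\{G^2,L\Delta\}$, the inverse map sends the loss of Theorem~\ref{thm:lower} to one that satisfies Assumption~\ref{as}, which gives the lower bound. For $\delta=0$ and $\mu\ge1$ we have $\lambda=\mu$. The third term of~\eqref{eq:phi} is then $(d/(n\mu))^{2/3}$, which is at most the second term exactly when $\mu\le d\sqrt n$. \qed

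\end{document}
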